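# ON THE SAMPLE SIZE NEEDED FOR NEAR-OPTIMAL DISCRIMINATION BETWEEN TWO CLASSES OF NOISY FINITELY DEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two unknown distributions of $d$ discrete features are to be discriminated almost as well as by the Bayes rule. We assume only that the features have a dependency graph of bounded degree and are observed through independent noise of a fixed positive rate. We ask how many sample vectors are needed, with no restriction on computation.

For a minor-closed family of graphs there are three cases. If the family has bounded treewidth, $\exp(O(\log^5 d))$ samples suffice. For every other proper family, the planar graphs for instance, the worst-case sample size is $\exp(d/(\log d)^{1+o(1)})$. For the family of all graphs it is $\exp(\Theta(d))$. The upper bounds hold at every noise rate. The lower bounds hold when the rate is below a constant and the alphabet size and degree bound are above constants.

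On the square grid with randomly missing features and a large fixed alphabet, the sample size jumps from polynomial to $\exp(d/(\log d)^{1+o(1)})$ at the site percolation threshold. The main tool for the upper bounds is a hypercontractive inequality for finitely dependent variables.

## CONTENTS

I. Introduction
II. The Marginal Discriminant
III. The Covering Estimate
IV. Discriminants for Trees and Planar Graphs
V. Lower Bounds on the Sample Size
VI. General Families of Graphs
References

## I. INTRODUCTION

Let $\omega_1$ and $\omega_2$ be two equally likely classes. An object is described by a vector $X=(x_1,\dots,x_d)$ of features from an alphabet of $q\ge2$ symbols. In class $\omega_j$ this vector has an unknown law $P_j$. If nothing more is known, of the order of $q^d$ sample vectors are needed to approach the Bayes error.

Jones [1] proposed to avoid such sample sizes by building discriminants from lower order moments. He considered features that are finitely dependent in the sense of Chen [2]. Under a condition on the coefficients, he outlined a proof that his discriminant does asymptotically as well as the Bayes rule for an independent subsequence of the features. This leaves open how large a sample is needed to approach the Bayes error of the *whole* vector. We study this question for the graph form of finite dependence.

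**Def. 1:** Let $G$ be a graph on the $d$ features. Two sets of vertices are *separated* if they are disjoint and no edge joins them. A law is *$G$-dependent* if $X_A$ and $X_B$ are independent whenever $A$ and $B$ are separated.

This assumption alone does not remove the difficulty. Even a path requires exponentially many samples (Section V). The answer changes when the measurements are slightly noisy.

Fix $0<\eta<1$ and a law $\nu$ on the alphabet. Each feature, independently and with probability $\eta$, is replaced by a draw from $\nu$. We write $P^\eta$ for the resulting law, and extend the notation linearly to signed measures. Missing features correspond to a point mass $\nu$. The upper bounds below also cover any memoryless channel whose transition probabilities are at least $\eta\nu$. Such a channel is a memoryless channel, which preserves $G$-dependence, followed by our noise.

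**Def. 2:** Fix $0<\epsilon<1/4$. A procedure knows $G$, $\eta$ and $\nu$, receives $n$ noisy vectors from each class, and classifies a new noisy vector. The *sample size* $N(G)$ is the least $n$ for which some procedure has expected error at most $\epsilon$ above the Bayes error of $(P_1^\eta,P_2^\eta)$, for all $G$-dependent $P_1,P_2$.

We first show that lower order marginals give a polynomial sample size when the features left unreplaced form only small clusters in $G$. This method can already fail on trees. We then prove a covering estimate that applies however large the clusters are. For graphs of bounded degree it gives $\log N(G)=O(\log^5d)$ when the treewidth is bounded, and $\log N(G)=O(d/\log d)$ when a fixed minor is excluded. Finally, for small noise and a large fixed alphabet, we show that the second bound is sharp up to a factor $\log\log d$, and that some graphs of bounded degree need $e^{cd}$ samples. Theorem 7 collects these results.

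Earlier bounds for graph-structured laws mostly concern *conditional* independence. A positive discrete Markov field of bounded degree has $O(d)$ parameters and can be learned from polynomially many samples [3]; see [4] for continuous features. In contrast, $G$-dependent laws can have exponentially many parameters, and the noise, being an invertible linear map, removes none of them. Kumar et al. [5] show that locally indistinguishable laws defeat learners restricted to local statistics. Our lower bounds apply to all procedures.

Several ideas are borrowed. Exposing a forest from the leaves upward was used for concentration inequalities in [6]. Our induction is modeled on the tensorization of hypercontractivity for independent variables [7], and the passage from hypercontractivity to kernel bounds is standard [8]. The planar construction adapts the Benaloh–Rudich secret sharing scheme for connectivity (see [9]) and the three-sided boundary of color codes [10].

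All graphs have maximum degree at most $\Delta$. Positive constants $c,C$ may depend on $q,\eta,\epsilon,\Delta$ and the graph family, while $C_0$ is absolute. For measures, $\|\cdot\|$ is the $\ell_1$ norm.

## II. THE MARGINAL DISCRIMINANT

Let $\mu_1,\mu_2$ approximate $P_1^\eta,P_2^\eta$, and choose $\omega_2$ where $\mu_2>\mu_1$. The excess over the Bayes error is half the sum of $|P_2^\eta-P_1^\eta|$ over the points where this rule differs from the Bayes rule. Hence

$$\text{excess error}\le\tfrac12\left(\|\mu_1-P_1^\eta\|+\|\mu_2-P_2^\eta\|\right).\tag{1}$$

Let $S$ be the random set of features that are not replaced. Let $\tau_k$ be the probability that $S$ has a component in $G$ with more than $k$ vertices.

**Theorem 1** For every $k$ there is a discriminant, computed from the empirical marginals of order at most $k$, whose expected excess error is at most

$$2\tau_k+2d\left(\frac{2}{1-\eta}\right)^k\sqrt{q^k/n}.$$

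Proof: For a $G$-dependent law $P$,

$$P^\eta=E_S\Big[\nu^{S^c}\otimes\bigotimes_A P_A\Big],\tag{2}$$

where $A$ runs over the components of $S$. If $|A|\le k$, the empirical marginal estimates $P_A^\eta$ with expected error at most $\sqrt{q^k/n}$. On one feature the inverse of the noise has norm at most $2/(1-\eta)$. Apply this inverse to each feature of $A$, and let $\hat P_A$ be the nearest probability vector. The last step at most doubles the error.

Insert these estimates in (2), using arbitrary laws for larger components. Errors in the factors of a product add, so (1) gives the result. ∎

For an $m$-dependent sequence, no component crosses a run of $m$ replaced features. Thus $\tau_k\le d(1-\eta^m)^{\lfloor k/m\rfloor}$. For fixed $m$, marginals of order $C\log d$ and $d^{C}$ samples suffice at every noise rate.

For the square grid we use two facts about site percolation on $\mathbb Z^2$, whose critical probability we denote by $p_c$ [11]. If $1-\eta<p_c$, the size of the component of $S$ at a given vertex has an exponential tail. If $1-\eta>p_c$, the same holds for $S^c$, even when diagonal steps are allowed. The first fact and Theorem 1 give $N(G)\le d^C$ when $1-\eta<p_c$.

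On a tree, marginals of far higher order may be useless. Take the complete ternary tree of height $h$, with $q>5^4$ and features missing at rate $\eta\le1/9$. In class $\omega_j$ put $z_{\rm root}=j$, and give the other vertices independent uniform $z_v\in\mathbb F_5$. At a leaf let $x_v=z_v$. At a vertex with children $v_1,v_2,v_3$, choose an independent uniform affine function $g_v$ and let

$$x_v=\big(z_v+g_v(0),\ z_{v_1}+g_v(1),\ z_{v_2}+g_v(2),\ z_{v_3}+g_v(3)\big).$$

Both laws are $G$-dependent. Say that $A$ *resolves* $v$ if $v\in A$ and $v$ is a leaf or has two resolved children. In that case $X_A$ determines $z_v$. Otherwise any shift of $z_v$ can be concealed on the subtree of $v$. If $v\notin A$ there is nothing to do. If $v\in A$, we shift $g_v$ by an affine function that cancels the change and vanishes at the resolved child, if there is one, and continue at the other children.

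Resolving the root takes $2^h$ leaves. So the classes have identical marginals of every order below $2^h\ge\frac12d^{0.63}$. Yet $S$ resolves the root with probability at least $3/4$, a fixed point of the increasing map $r\mapsto\frac89(3r^2-2r^3)$. The Bayes error is therefore at most $1/8$.

To go further we approximate the whole noisy law.

**Def. 3:** A set of measures has a *$(\gamma,H)$ cover* if it lies in at most $e^H$ balls of radius $\gamma$.

By doubling the radius we may take the centers in the set.

**Lemma 1** If the laws $P^\eta$, with $P$ $G$-dependent, have an $(\epsilon/2,H)$ cover, then $N(G)\le C(H+1)$.

Proof: Pairs of centers give at most $e^{2H}$ rules. By (1), one of them has excess error at most $\epsilon/2$. Choose the rule with the fewest errors on the sample. By Hoeffding's inequality this costs at most $C_0\sqrt{(H+1)/n}$ more in expectation. ∎

There are at most $(d+1)^{\Delta d}$ possible graphs. By taking a union of covers, Theorems 3 and 4 therefore also hold when $G$ is unknown.

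## III. THE COVERING ESTIMATE

Number the vertices $1,\dots,d$. Let $T_v$ be the component of $v$ in the graph induced on $\{1,\dots,v\}$. Write $\partial A$ for the set of vertices outside $A$ that are adjacent to $A$, and put

$$B_v=\{v\}\cup\partial T_v.$$

Every vertex of $\partial T_v$ comes after $v$.

**Def. 4:** $G$ is of *type $(s,b,D)$*, where $b,D\ge1$, if it has a numbering with the following property. For each $v$ in $I=\{1,\dots,d-s\}$, the set $B_v$ has at most $b$ elements and meets at most $D$ of the sets $B_u$, $u\in I$, itself included.

**Theorem 2** Let $G$ have at most $d$ vertices and be of type $(s,b,D)$. Let $M$ be $G$-dependent and $0<\gamma<1$. Adjoin $z$ further features, and let $Q$ range over all laws of the enlarged vector whose marginal on $G$ is $M$. Then the laws $Q^\eta$ have a $(\gamma,H)$ cover with

$$\log H\le s\log q+C_0(z+1)D\eta^{-b}\log^3(2dq/\gamma).$$

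After adding isolated constant features, we may suppose that there are exactly $d$ vertices. The first lemma extracts from the noise a part that erases the sets $B_v$ independently. Put $\delta=\eta^b/(4D)$.

**Lemma 2** The set $S$ can be coupled with independent variables $\xi_v\in\{0,1\}$, $v\in I$, of mean $\delta$, so that $\xi_v=1$ implies $B_v\cap S=\emptyset$.

Proof: Let $\zeta_v=1$ if $B_v\cap S=\emptyset$ and an independent coin of probability $1/(2D)$ succeeds. Otherwise let $\zeta_v=0$.

Condition on $(\zeta_u)_{u<v}$ and on $S\setminus B_v$. The conditional law of $S\cap B_v$ is its original law reweighted by $\prod_{u<v}\Pr(\zeta_u\mid S)$. Emptying $S\cap B_v$ changes at most $D$ of these factors, and each keeps at least a fraction $1-1/(2D)$ of its value. So $S\cap B_v$ is empty with conditional probability at least $\eta^b(1-1/(2D))^D\ge\eta^b/2$.

It follows that $p_v=\Pr(\zeta_v=1\mid\zeta_{<v})\ge\delta$. Obtain $\xi_v$ by multiplying $\zeta_v$ by a fresh coin of probability $\delta/p_v$. Given the earlier $\zeta_u$ and $\xi_u$, it has mean $\delta$. ∎

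Take $(S,\xi)$ independent of $X$. Let $Y$ consist of $\xi$ and the features outside $\bigcup_{\xi_v=1}B_v$. The noisy vector can be generated from $Y$ by drawing $S$ given $\xi$. This randomization does not depend on the law of $X$.

Next we make $M$ positive. Replace each feature independently by a uniform symbol with probability $\gamma/(8d)$. Then, with probability $\gamma/8$, replace all of the last $s$ features by uniform symbols. The resulting law $M'$ satisfies $\|M'-M\|\le\gamma/2$. With $\kappa=\gamma/(8dq)$ and $\beta=\gamma q^{-s}/8$, it has two further properties.

(a) $M'(x_v\mid x_{<v})\ge\kappa$ for $v\in I$, and $M'(x\mid x_I)\ge\beta$.

(b) For $v\in I$, given $X_{<v}$, the feature $x_v$ is independent of $(x_u:u>v,\ u\notin B_v)$.

To see (b), note that the first replacement preserves $G$-dependence. So $X_{T_v}$ is independent of all the features outside $T_v\cup\partial T_v$. The second replacement uses independent randomness and does not touch $T_v$, so this remains true. Every earlier vertex lies either in $T_v$ or outside $T_v\cup\partial T_v$, and (b) follows.

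For the rest of this section $X$ has law $M'$. Put

$$Tf=E[f(X)\mid Y],\qquad \alpha=\frac{\delta}{2+\log(1/\kappa)}.$$

**Lemma 3** If $r\ge2$ and $r'=(1+\alpha)r$, then $\|Tf\|_{r'}\le\beta^{1/r'-1/r}\|f\|_r$.

Proof: Let $\rho=2/(1+\alpha)$. We first show that on a probability space whose atoms have mass at least $\kappa$, every $g\ge0$ satisfies

$$(1-\delta)Eg^2+\delta(Eg)^2\le\|g\|_\rho^2.\tag{3}$$

Normalize $Eg^2=1$, and write $\operatorname{Ent}h=E[h\log(h/Eh)]$. Jensen's inequality with weight $g^2$ gives $\log Eg^\rho\ge\frac{\rho-2}{2}\operatorname{Ent}g^2$. Hence $\|g\|_\rho^2\ge1-\alpha\operatorname{Ent}g^2$. Rothaus's inequality [12] states that

$$\operatorname{Ent}g^2\le\operatorname{Ent}\big((g-Eg)^2\big)+2\operatorname{Var}g.$$

Since $(g-Eg)^2\le\kappa^{-1}\operatorname{Var}g$, the right side is at most $(2+\log(1/\kappa))\operatorname{Var}g$. Thus $\|g\|_\rho^2\ge1-\delta\operatorname{Var}g$, which is (3).

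We now introduce the erasures one at a time, starting with the last. For $0\le k\le d-s$, let $Y^k$ consist of the $\xi_v$ with $v>k$, together with those $x_u$, $u>k$, that these $\xi_v$ do not erase. Put

$$f_k=E[f\mid X_{\le k},Y^k],\qquad g_k=E[f_k^2\mid X_{\le k}]^{1/2}.$$

Then $g_0=\|Tf\|_2$ and $g_{d-s}=E[f^2\mid X_I]^{1/2}$. The variable $\xi_k$ is independent of $(X,Y^k)$.

If $\xi_k=0$, then $f_{k-1}=f_k$. If $\xi_k=1$, let $Y'$ be $Y^k$ with the features in $B_k$ deleted, and put $f'=E[f_k\mid X_{\le k},Y']$. In this case $f_{k-1}$ equals $f''=E[f'\mid X_{<k},Y']$. By (b), $x_k$ and $Y'$ are independent given $X_{<k}$. Minkowski's inequality and then Jensen's inequality give

$$E[(f'')^2\mid X_{<k}]^{1/2}\le E\big[E[(f')^2\mid X_{\le k}]^{1/2}\,\big|\,X_{<k}\big]\le E[g_k\mid X_{<k}].$$

Combining the two cases, and applying (3) to the conditional law of $x_k$, we obtain

$$g_{k-1}^2\le(1-\delta)E[g_k^2\mid X_{<k}]+\delta\,E[g_k\mid X_{<k}]^2\le E[g_k^\rho\mid X_{<k}]^{2/\rho}.$$

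Therefore $Eg_{k-1}^\rho\le Eg_k^\rho$ for each $k$, and $\|Tf\|_2\le\|g_{d-s}\|_\rho$.

Given $X_I$, all atoms have mass at least $\beta$. So $g_{d-s}\le\beta^{1/2-1/\rho}E[|f|^\rho\mid X_I]^{1/\rho}$, and

$$\|Tf\|_2\le\beta^{1/2-1/\rho}\|f\|_\rho.$$

Apply this to $|f|^u$ with $u=r/\rho\ge1$, and use $|Tf|^u\le T|f|^u$. ∎

Proof of Theorem 2: Let $K=T^*T$. The adjoint $T^*$ is conditional expectation given $X$, so it contracts every $L^r$. Apply Lemma 3 $t$ times. The powers of $\beta$ telescope, and

$$\|K^tf\|_r\le\beta^{1/r-1/2}\|f\|_2,\qquad r=2(1+\alpha)^t.$$

Let $t$ be the least positive integer with $r\ge d\log(1/\kappa)$. Then $t\le C_0\delta^{-1}\log^2(2dq/\gamma)$. The atoms of $M'$ have mass at least $\beta\kappa^d$, so

$$\|K^tf\|_\infty\le(\beta\kappa^d)^{-1/r}\|K^tf\|_r\le e\beta^{-1/2}\|f\|_2.$$

Let $\psi_i$ be orthonormal eigenfunctions of $K$, with eigenvalues $\lambda_i$. The last inequality says that $\sum_i\lambda_i^{2t}\psi_i(x)^2\le e^2/\beta$ for all $x$. Averaging over $x$ gives $\sum_i\lambda_i^{2t}\le e^2/\beta$.

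Put $\sigma=\gamma q^{-z}/4$, and let $V$ be spanned by the $\psi_i$ with $\lambda_i>\sigma^2$. Then

$$\dim V\le e^2\beta^{-1}\sigma^{-4t}.\tag{4}$$

Suppose $0\le f\le1$, and let $\bar f$ be its projection on $V$. Then $\|T(f-\bar f)\|_1\le\|T(f-\bar f)\|_2\le\sigma$. The passage from $X$ to $Y$ sends the measure $(f-\bar f)M'$ to the measure with density $T(f-\bar f)$. Further randomization does not increase the norm, so

$$\|(fM')^\eta-(\bar fM')^\eta\|\le\sigma.$$

Given $Q$, put $f_a(x)=Q(a\mid x)$ for each value $a$ of the added features. Let $e_a$ be the point mass at $a$. Then $Q$ is within $\gamma/2$ of $\sum_af_aM'\otimes e_a$. Hence $Q^\eta$ is within $3\gamma/4$ of

$$\sum_a(\bar f_aM')^\eta\otimes e_a^\eta.$$

This measure has norm at most 2. It lies in a space of dimension at most $q^z\dim V$ that does not depend on $Q$. By comparison of volumes, the ball of radius 2 in that space has a $(\gamma/4,H)$ cover with $H=q^z(\dim V)\log(1+16/\gamma)$. Now use (4). ∎

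## IV. DISCRIMINANTS FOR TREES AND PLANAR GRAPHS

We use the following observation twice. If one marginal of a law is changed, and the conditional law of the remaining features is kept, then the joint law moves by the same distance as the marginal.

**Theorem 3** If $G$ has $d\ge2$ vertices and treewidth at most $w$, where $w\ge1$, then $\log N(G)\le C^w\log^5d$. Here $C$ does not depend on $w$.

Proof: First let $G$ be a forest. Root its trees and number children before parents. Then $B_v$ consists of $v$ and its parent, if it has one. So $G$ and all its subgraphs are of type $(0,2,2\Delta+2)$.

We divide the noise into $J=\lfloor\log_2d\rfloor+1$ stages. Define $\theta$ by $(1-\theta)^J=1-\eta$, so that $\theta\ge\eta/J$. Let $P^{(j)}$ be the result of applying noise of rate $\theta$ to $P$ a total of $j$ times. Then $P^{(J)}=P^\eta$. Put $\gamma=\epsilon/(4d^2)$. Theorem 2, with rate $\theta$ and $z=1$, supplies a number $H$ with

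$$\log H\le C_0\Delta(J/\eta)^2\log^3(2dq/\gamma).\tag{5}$$

We claim that for an induced subforest $F$ with $k<2^j$ vertices, the laws $P^{(j)}$, with $P$ $F$-dependent, have a $(k2^j\gamma,kH)$ cover with $F$-dependent centers.

The claim is trivial for the empty forest. Otherwise choose a vertex $v$ such that each component of $F-v$ has at most $k/2$ vertices. The marginal of $P^{(j-1)}$ on $F-v$ is a product over these components. By induction it is within $(k-1)2^{j-1}\gamma$ of one of at most $e^{(k-1)H}$ laws $M$, each of them $(F-v)$-dependent.

Change this marginal to $M$ and apply Theorem 2, with $x_v$ as the added feature. This covers the laws $P^{(j)}$ by at most $e^{kH}$ balls of radius

$$(k-1)2^{j-1}\gamma+\gamma\le k2^{j-1}\gamma.$$

After doubling the radius we may take the centers among the laws $P^{(j)}$, which are $F$-dependent. This proves the claim. For $j=J$ it gives an $(\epsilon/2,dH)$ cover.

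Now let $G$ have treewidth at most $w$. By [13, Theorem 1], its vertices can be partitioned into bags of size at most $a=18w\Delta$ so that contracting the bags gives a forest. Pad each bag to size $a$ with constant features, and regard it as one feature with $q^a$ values. The forest has degree at most $a\Delta$.

The noise on a bag has transition probabilities at least $\eta^a\nu^{\otimes a}$. It is therefore a channel on the bag followed by replacement noise of rate $\eta^a$. So (5) applies with $q^a,\eta^a,a\Delta$ in place of $q,\eta,\Delta$. It gives $\log H\le Ca^4\eta^{-2a}\log^5d$, and Lemma 1 completes the proof. ∎

**Theorem 4** If $G$ has $d\ge2$ vertices and excludes a fixed graph as a minor, then $\log N(G)\le Cd/\log d$.

Proof: We use two facts about a graph on $k$ vertices that excludes the given minor.

(i) Deleting at most $C\sqrt k$ vertices leaves components with at most $2k/3$ vertices [14].

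(ii) For any $r\ge1$, deleting at most $Ck/\sqrt r$ vertices leaves components $A$ with $|A|\le r$ and $|\partial A|\le C\sqrt r$.

Fact (ii) is Frederickson's $r$-division [15]. Its construction uses only the weighted form of (i), which is also proved in [14]. We may suppose that $d$ is large, and we apply (ii) at two scales.

First take $r=d^{2/3}$. Let $Z$ be the deleted set, so that $z=|Z|\le Cd^{2/3}$. For each component $A$ of $G-Z$, take a maximal $\epsilon/(4d)$-separated set of $G[A]$-dependent laws. It has at most $(Cd)^{q^r}$ members. The products $M$ of these laws are $(G-Z)$-dependent. They form an $(\epsilon/4,H_1)$ cover of the possible marginals on $G-Z$, with $\log H_1\le Cd^{2/3}$.

Next apply (ii) to $G-Z$ with $r=(c\log d)^2$. Number the $s\le Cd/\sqrt r$ deleted vertices last. Number each remaining component $A$ by nested dissection: split it by (i), number the parts recursively, and put the separator after them.

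Suppose $v$ lies in the separator of a piece $A'\subset A$. The vertices of $\partial A'$ come after $v$, so $T_v\subset A'$. The vertices of $A'$ outside its separator come before $v$. Hence $B_v$ lies in the union of $\partial A$ and the separators of the pieces containing $v$. These pieces shrink geometrically, so $|B_v|\le C\sqrt r$.

Also, $B_v$ can meet $B_u$ only if $u$ lies in $A$ or in a component adjacent to $\partial A$. Thus $G-Z$ is of type $(s,b,D)$ with $b\le C\sqrt r$ and $D\le Cr^{3/2}$. Choose $c$ so small that $D\eta^{-b}\le d^{1/4}$.

Apply Theorem 2 to each $M$, with $\gamma=\epsilon/4$ and the features of $Z$ adjoined. The laws $P^\eta$ then have an $(\epsilon/2,H_1+H_2)$ cover, where

$$\log H_2\le s\log q+Cd^{11/12}\log^3d\le Cd/\log d.$$

Lemma 1 gives the result. ∎

## V. LOWER BOUNDS ON THE SAMPLE SIZE

In each construction the class is determined by an unknown table, looked up at a random address.

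**Lemma 4** Let laws $Q_{h,t}$ be given for $h\in\mathbb F_2^m$ and $t\in\mathbb F_2$. For $\phi:\mathbb F_2^m\to\mathbb F_2$ put

$$P_j=2^{-m}\sum_hQ_{h,\,\phi(h)+j},\qquad j=1,2.$$

Suppose that these laws are $G$-dependent for every $\phi$. Suppose also that one decoder recovers $(h,t)$ from a sample of $Q_{h,t}^\eta$ with probability at least $7/8$, for all $(h,t)$. Then $N(G)\ge2^{m-3}$.

Proof: The Bayes error is at most $1/8$. Choose $\phi$ uniformly, and reveal $(h,t)$ for every vector. With probability at least $1-2n2^{-m}$, the address $h$ of the new vector does not occur in the sample. Its class is then independent of everything observed. So the average error is at least $\frac12-n2^{-m}$, which exceeds $\frac18+\epsilon$ when $n<2^{m-3}$. ∎

For example, take a path with no noise. Let $x_i=(h_i,t_i)$, where the bits $t_i$ are uniform subject to $\sum t_i=t$. Under $P_j$ any $d-1$ features are independent, and two nonempty separated sets always miss a vertex. So $2^{d-3}$ samples are needed. With noise, the difficulty is to protect the address without creating dependence between separated sets.

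**Theorem 5** Let $q>2^{32}$. Suppose either that $\eta\le2^{-10}$, or that $\nu$ is a point mass and $1-\eta>p_c$. Let $G$ be a rectangular grid with $d$ vertices and both sides at least $C\log d$. Then, for large $d$,

$$\log N(G)\ge\frac{cd}{\log d\,\log\log d}.$$

The pairs of classes in the proof have Bayes error at most $1/d$, and have identical marginals of every order below $cd/\log d$.

We first store one bit in a rectangle.

**Def. 5:** A *horizontal* rectangle has its left, right and top sides marked. A *vertical* rectangle has its top, bottom and left sides marked. A *tripod* is a connected subset of the rectangle that meets all three marked sides.

Any two tripods of a rectangle intersect. To see this, attach an outside vertex to each marked side, and join these three vertices to a fourth. The graph remains planar, whereas two disjoint tripods would give a $K_{3,3}$ minor.

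**Lemma 5** Let $R$ be a marked rectangle with shorter side $w\ge2$. There are $G$-dependent laws $W_0,W_1$ on $R$, using at most eight bits per vertex, with the following properties.

(i) They agree on every set that contains no tripod.

(ii) Under either noise hypothesis of Theorem 5, the bit $a$ can be recovered from a noisy sample of $W_a$, outside an event of probability at most $|R|e^{-cw}$. This event depends only on $S\cap R$. If $\nu$ is a point mass, its symbol is taken to be one not otherwise used.

Proof: Let $\lambda_1,\lambda_2,\lambda_3$ be the nonzero linear forms on $\mathbb F_2^2$. Their sum is zero, and any two are linearly independent. Put $(a_1,a_2,a_3)=(a,0,0)$.

Choose independent $z_e,z_v\in\mathbb F_2^2$ for the edges and vertices of $R$. Each $z_e$ is uniform. Each $z_v$ is uniform subject to $\lambda_i(z_v)=a_i$ whenever $v$ lies on the $i$th marked side. No vertex lies on all three, so this is possible. Let $W_a$ be the law of

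$$x_v=(z_v+z_e)_{e\ni v},\qquad v\in R.$$

Separated sets use disjoint collections of the $z$'s, so $W_a$ is $G$-dependent.

Suppose $A$ contains no tripod. Each component of $A$ meets at most two marked sides. So for each component there is a vector $y$ such that $\lambda_i(y)$ is the $i$th entry of $(1,0,0)$ for each side $i$ that the component meets. Add $y$ to $z_v$ on the component, and to $z_e$ on all edges incident to it. No edge is incident to two components. This changes the law of the relevant $z$'s from the case $a=0$ to the case $a=1$, and leaves $X_A$ unchanged. This proves (i).

On a tripod, the features determine $z_u+z_v$ for any two of its vertices. Choosing $v_i$ on the $i$th marked side, we recover

$$\sum_i\lambda_i(z_{v_i}+z_{v_1})=a.\tag{6}$$

Call a path of $w$ distinct vertices of $R$, with diagonal steps allowed, a *barrier*. By planar duality, the complement of a set containing no barrier crosses $R$ in both directions. It therefore contains a tripod.

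If $\nu$ is a point mass, $S$ is visible. For $1-\eta>p_c$, the second percolation fact of Section II shows that $S^c$ contains a barrier with probability at most $|R|e^{-cw}$. Otherwise we apply (6).

Now let $\eta\le2^{-10}$, with any $\nu$. Call a set *sparse* if it contains fewer than half the vertices of every barrier. The set $R\setminus S$ fails to be sparse with probability at most

$$|R|\,8^w2^w\eta^{w/2}\le|R|2^{-w}.$$

The decoder chooses a vector in the support of $W_0$ or $W_1$ that differs from the observation on a sparse set. When $R\setminus S$ is sparse, the true vector is one such choice. The union of two sparse sets contains no barrier. So any choice agrees with the true vector on a tripod, and by (6) it has the same $a$. ∎

Proof of Theorem 5: For a large constant $C_1$, put

$$\ell=\lceil C_1\log\log d\rceil,\qquad k=\lceil C_1(\log d)/\ell\rceil,\qquad L=k\ell.$$

By making the features in a margin constant, we may work in a grid whose sides are multiples of $L$ and whose area $d'$ is at least $d/4$. We use four partitions of this grid into rectangles.

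- The *rows* are horizontal strips of height $L$.
- The *columns* are vertical strips of width $L$. Rows and columns cut the grid into $L\times L$ *cells*.
- Each cell is divided into $k$ horizontal *sticks* of height $\ell$.
- Each cell is also divided into $k$ vertical sticks of width $\ell$.

Every rectangle stores a bit by Lemma 5, with independent $z$'s. This uses at most 32 bits per vertex.

Fix an invertible binary $k\times k$ matrix $U$ such that $(y,Uy)$ has more than $k/5$ nonzero entries for every $y\ne0$. Such a matrix exists for large $k$. Indeed, at most $2^{0.94k}$ vectors of length $2k$ have weight at most $k/5$. A uniformly chosen invertible $U$ produces any given nonzero one with probability at most $1/(2^k-1)$.

The address $h$ lists the bits of all horizontal sticks, so its length is $m=d'/(L\ell)$. If the horizontal sticks of a cell store $y$, its vertical sticks store $Uy$. The bits of the rows and columns are uniform subject to having sum $t$. This defines $Q_{h,t}$.

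*Decoding.* For large $C_1$, each stick fails with probability at most $L\ell e^{-c\ell}\le e^{-c\ell/2}$. Parallel sticks are disjoint, so their failure events are independent. The probability that at least $k/20$ sticks of one direction fail in a given cell is therefore at most

$$2^ke^{-cL/40}\le d^{-3}.$$

If fewer than $k/10$ sticks of a cell fail, the choice of $U$ lets us recover $y$. A row or column fails with probability at most $de^{-cL}\le d^{-3}$. Thus $(h,t)$ is recovered with probability at least $1-1/d$.

*Dependence.* Fix $\phi$ and $j$, and let $A,B$ be separated. Say that a set *reads* the bit of a rectangle if it contains a tripod of that rectangle. A tripod in $A\cup B$ lies in $A$ or in $B$. No bit is read by both sets, since tripods of one rectangle intersect.

Given all the stored bits, $X_A$ and $X_B$ are independent. By Lemma 5(i), the conditional law of each depends only on the bits that it reads. So it suffices to show that the bits read by $A$ are independent of those read by $B$.

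By planarity, tripods of two different rectangles must intersect in each of these cases:

- a row and a column;
- a row and a vertical stick inside it;
- a column and a horizontal stick inside it;
- a horizontal and a vertical stick of the same cell.

Suppose that $A\cup B$ reads every row and column. Then all its tripods lie in one component. One of $A,B$ reads nothing, and we are done.

Otherwise the row and column bits that are read are independent and uniform, and are independent of all stick bits. Different cells are also independent. If a horizontal and a vertical stick of some cell are both read, then all the stick tripods of that cell in $A\cup B$ lie in one component. So only one of $A,B$ reads sticks of that cell. In any other cell, the bits read are entries of $y$ alone or of $Uy$ alone, and these are independent and uniform. The required independence follows.

Lemma 4 now gives $N(G)\ge2^{m-3}$. Finally, a set of fewer than $d'/L$ vertices cannot cross every row. Its marginal therefore does not depend on $t$, and is the same in both classes. ∎

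A grid of width $C\log d$ has treewidth $O(\log d)$. Under its hypotheses, Theorem 5 therefore also shows that the factor $C^w$ in Theorem 3 cannot be replaced by $e^{o(w)}$.

**Theorem 6** There is an absolute constant $\Delta_0$ with the following property. If $\eta\le2^{-10}$ and $d$ is a large multiple of 6, then some graph with $d$ vertices and degree at most $\Delta_0$ has $N(G)\ge2^{d/4-4}$.

Proof: By [16] there is a binary linear code $\mathcal C$ of length $d$, dimension at least $d/2$ and minimum distance at least $\alpha_0d$, defined by checks of size 6 with each coordinate in 3 checks. Here $\alpha_0>0$ is absolute.

Join two coordinates when they share a check. Add the edges of an expander of bounded degree in which no two sets of size at least $\alpha_0d$ are separated. Call the result $G$. The restriction of a codeword to a component of its support is again a codeword, so each such component has at least $\alpha_0d$ vertices. Hence every nonzero codeword has connected support.

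Let $P$ be any mixture of uniform laws on cosets of $\mathcal C^\perp$. Its Fourier transform vanishes outside $\mathcal C$. If $u,u'$ are nonzero and have separated supports, then $u+u'\notin\mathcal C$. So at least one of $u,u'$ also lies outside $\mathcal C$, and

$$\hat P(u+u')=0=\hat P(u)\hat P(u').$$

Thus $P$ is $G$-dependent.

There are at least $2^{d/2}$ cosets, and a Hamming ball of radius $d/256$ has at most $2^{0.04d}$ points. With $m=\lfloor d/4\rfloor$, we may greedily choose $2^{m+1}$ cosets at mutual distance more than $d/256$. Let the $Q_{h,t}$ be the uniform laws on them. With probability tending to one, at most $d/512$ features are replaced, and the coset can then be identified. Lemma 4 applies. ∎

## VI. GENERAL FAMILIES OF GRAPHS

Let $\mathcal G$ be a minor-closed family of graphs. Let $N(d)$ be the largest $N(G)$ among its members with at most $d$ vertices and degree at most $\Delta$.

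**Theorem 7** Let $0<\eta\le2^{-10}$, $q>2^{32}$ and $\Delta\ge\max(4,\Delta_0)$. For all large $d$:

(a) If $\mathcal G$ omits some planar graph, then $\log N(d)\le C\log^5d$.

(b) If $\mathcal G$ contains all planar graphs but not all graphs, then

$$\frac{cd}{\log d\,\log\log d}\le\log N(d)\le\frac{Cd}{\log d}.$$

(c) If $\mathcal G$ contains all graphs, then $cd\le\log N(d)\le Cd$.

The upper bounds hold for all fixed $0<\eta<1$, $q$ and $\Delta$.

Proof: Graphs that exclude a fixed planar minor have bounded treewidth [17], so (a) follows from Theorem 3. Part (b) follows from Theorems 4 and 5. In (c) the lower bound is Theorem 6. The upper bound follows from Lemma 1, since the set of all laws has an $(\epsilon/2,Cq^d)$ cover. ∎

For the square grid with missing features and $q>2^{32}$, Theorems 1, 4 and 5 also locate the transition in the noise rate:

$$N(G)\le d^{C}\quad\text{if }1-\eta<p_c,\qquad\qquad\log N(G)=\frac{d}{(\log d)^{1+o(1)}}\quad\text{if }p_c<1-\eta<1.$$

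We have not removed the factor $\log\log d$ in (b), treated the case $1-\eta=p_c$, or decided whether the bound on $N(d)$ in (a) can be made polynomial. The procedures of Section IV search a cover exhaustively, and we make no claim about their running time.

With any fixed amount of noise, then, finite dependence on a bounded-degree graph with an excluded minor allows the full Bayes error to be approached from a subexponential sample. For $m$-dependent sequences, marginals of logarithmic order achieve this. For trees they may fail, although a quasi-polynomial sample still suffices. For planar arrays with little noise, no procedure saves much more than a logarithmic factor in the exponent.
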